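\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Core}{Core}

\title{The core of a matching market with middlemen:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atay, Bahel and Solymosi studied matching markets with transferable utility in which a middleman can serve any number of buyer-seller pairs. They proved that these markets are totally balanced, that the core allocations paying nothing to middlemen are those of an associated assignment game, and that one core allocation gives all buyers (and another all sellers) their marginal contributions. We give a short, self-contained proof. We write down the allocation and verify it by splitting one graph into two matchings, without linear programming or any theorem on assignment games. We also show that, under the definition of competitive equilibrium in the arXiv version of their paper, every core allocation is an equilibrium payoff vector, but the claimed converse fails. The two sets coincide once middlemen are required to maximize profit.
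\end{abstract}

\section{Introduction}

Suppose that each of several sellers has one indivisible good, that each of several buyers wants at most one good, and that utility is transferable. A buyer and a seller can deal with each other alone or through a middleman, and their surplus depends on this choice. There is no limit on the number of pairs that a middleman serves. Can the largest total surplus be divided so that no coalition gains by leaving the market?

Without middlemen, this is the assignment game of \citet{ss71}. They obtained a core allocation from linear programming duality and the integrality of the assignment polytope, and showed that the core is a lattice. \citet{d82} and \citet{l83} proved that its buyer-optimal point pays every buyer her marginal contribution. Models with intermediaries include those of \citet{s97}, \citet{bekt09} and \citet{os14}.

The model above is due to \citet{abs21}, henceforth ABS.\footnote{All numbering, and all comments on definitions and proofs, refer to the arXiv version. The journal version \citep{abs23} also announces that the core coincides with the competitive equilibrium payoffs. We have not checked whether it uses the same definition of equilibrium.} Their main theorem (Theorem~2) states that the game is totally balanced, and identifies the core allocations in which middlemen receive zero. Their Theorem~3 adds buyer-optimal and seller-optimal core allocations. The proofs translate matchings and payoffs to and from a two-sided market, and then invoke the results of Shapley and Shubik, Demange, and Leonard. The difficulty lies in those results.

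Several elementary treatments of the two-sided case are known. \citet{kmu16} obtain clearing prices by the Hungarian method, characterize the lowest ones by alternating paths, and then identify them with Vickrey payments. \citet{ll19} obtain clearing prices as shortest-path distances after excluding negative cycles; they do not treat marginal contributions. Closest to our argument is the one presented by \citet{r14}. It first shows that the Vickrey payment for a good equals the gain from adding a second copy of that good (compare \citealp{gs99}), and then deduces that these payments clear the market.

Our first result is a direct proof of Theorems~2 and~3 of ABS (Theorem~\ref{thm:main}). It allows arbitrary real surpluses, so mediated trade need not be better than direct trade. We use the payoffs of Demange and Leonard, and obtain their stability from a single inequality, (\ref{eq:key}) below. Existence and buyer-optimality thus come in the same step, with no duality, price adjustment, shortest-path system or duplicated good. The tool is classical. It is the degree-two case of the edge-colouring theorem of \citet{k16}, whose two-line proof we include. Superimposing two optimal matchings is also an old idea: see \citet{s62} for the assignment problem, and \citet{c88} and \citet{s26} for K\H{o}nig's matching theorem. Our contribution is the choice of a graph for which splitting gives the core constraint at once.

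Our second result concerns Theorem~4 of ABS, which equates the core with the set of competitive equilibrium payoff vectors. With their definition this is false: an equilibrium can be inefficient (Example~\ref{ex:counter}). We prove the inclusion that does hold, and we prove equality for the equilibria in which middlemen maximize profit (Theorem~\ref{thm:ce}).

Section~\ref{sec:prel} fixes terminology and Section~\ref{sec:model} describes the market. Section~\ref{sec:core} contains the proof of the main theorem. Section~\ref{sec:ce} treats competitive equilibria, and Section~\ref{sec:conc} closes with remarks on the proof.

\section{Preliminaries}
\label{sec:prel}

A \emph{TU game} on a finite non-empty set $N$ is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. For a vector $u$ and a set $T$ of its indices, write $u(T)=\sum_{t\in T}u_t$. The \emph{core} is
\[
\Core(v)=\{u\in\mathbb{R}^N : u(N)=v(N),\ u(T)\ge v(T)\text{ for all }T\subseteq N\}.
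\]
The game is \emph{totally balanced} if its restriction to every non-empty coalition has a non-empty core. The \emph{marginal contribution} of $t\in N$ is $v(N)-v(N\setminus\{t\})$. The constraint for $N\setminus\{t\}$ shows that no core allocation pays $t$ more than this.

We need one fact about graphs.

\begin{lemma}[K\H{o}nig]\label{lem:split}
The edges of a finite bipartite multigraph with all degrees at most two can be split into two classes so that no two edges of a class share a vertex.
\end{lemma}

\begin{proof}
Each component is a path or an even cycle, where two parallel edges count as a cycle. Assign its edges to the two classes alternately.
\end{proof}

\section{Matching markets with middlemen}
\label{sec:model}

The set $N$ of agents is the disjoint union of the buyers $B$, the middlemen $M$ and the sellers $S$. Any of these three sets may be empty. A \emph{trade} is a triple
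\[
e=(i,j,k)\in B\times(M\cup\{0\})\times S,
\]
where the symbol $0$ is not an agent and marks a direct trade. A \emph{market} $\gamma$ assigns a real \emph{surplus} $a_e=a_{ijk}$ to each trade.

\begin{definition}
A \emph{matching} is a set of trades, possibly empty, no two of which share a buyer or a seller. It is a \emph{$T$-matching} if all agents in its trades belong to $T\subseteq N$. An agent in none of its trades is \emph{unmatched}.
\end{definition}

The game of the market is
\[
v_\gamma(T)=\max\{a(\mu):\mu\text{ is a $T$-matching}\},
\qquad\text{where } a(\mu)=\sum_{e\in\mu}a_e .
\]
We write $v$ for $v_\gamma$, and call a matching $\mu$ \emph{optimal} if $a(\mu)=v(N)$. Note that $v$ is monotone and vanishes on singletons.

The markets of ABS are those with $a_{ijk}\ge a_{i0k}\ge0$ for all $i,j,k$. Their matchings also list unmatched agents as singletons, which does not affect $v$.

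\section{The core of a market with middlemen}
\label{sec:core}

Write allocations as $(x;y;z)\in\mathbb{R}^B\times\mathbb{R}^M\times\mathbb{R}^S$. When $y=0$, the core constraints can be checked one trade at a time.

\begin{lemma}\label{lem:core}
An allocation $(x;0;z)$ belongs to $\Core(v)$ if and only if
\begin{equation}\label{eq:core}
x,z\ge0,\quad x(B)+z(S)=v(N),\quad x_i+z_k\ge a_{ijk}\ \text{ for all trades }(i,j,k).
\end{equation}
\end{lemma}

\begin{proof}
Necessity follows from efficiency and the core constraints for single agents and for the agents of a single trade. Conversely, sum the last inequality over a $T$-matching $\nu$. No buyer or seller is repeated and $x,z\ge0$, so $a(\nu)\le x(B\cap T)+z(S\cap T)$.
\end{proof}

Let $\gamma^*$ be the market with buyers $B$, sellers $S$, no middlemen, and surpluses $a^*_{ik}=\max_{j\in M\cup\{0\}}a_{ijk}$. Under the assumptions of ABS, $v_{\gamma^*}$ is their associated assignment game. We need it only for part (ii) of the theorem.

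\begin{theorem}\label{thm:main}
For every market $\gamma$:
\begin{enumerate}[(i)]
\item $v_\gamma$ is totally balanced;
\item $(x;0;z)\in\Core(v_\gamma)$ if and only if $(x;z)\in\Core(v_{\gamma^*})$;
\item some core allocation pays every buyer her marginal contribution, and some core allocation pays every seller her marginal contribution.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (iii). By symmetry it suffices to treat the buyers. Fix an optimal matching $\mu$. For a seller $k$, let $\mu_{-k}$ be $\mu$ with the trade of $k$ deleted, and let $P_k$ be the set consisting of the buyer in that trade. If $k$ is unmatched, this means $\mu_{-k}=\mu$ and $P_k=\emptyset$. Put
\begin{equation}\label{eq:payoffs}
x_i=v(N)-v(N\setminus\{i\}),\qquad z_k=v(N\setminus P_k)-a(\mu_{-k}).
\end{equation}
We check (\ref{eq:core}). We have $x_i\ge0$ by monotonicity, and $z_k\ge0$ because $\mu_{-k}$ is an $(N\setminus P_k)$-matching. Since $\mu$ is optimal, unmatched buyers and sellers receive zero, and $x_i+z_k=a(\mu)-a(\mu_{-k})=a_{ijk}$ for each $(i,j,k)\in\mu$. Hence $x(B)+z(S)=v(N)$.

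Now take any trade $e=(i,j,k)$ and an $(N\setminus\{i\})$-matching $\nu$ of largest surplus. View $e$ and the trades of $\nu$ and $\mu_{-k}$, keeping repetitions, as edges between buyers and sellers. Each buyer occurs at most once in $\nu\cup\{e\}$ and at most once in $\mu_{-k}$. Each seller occurs at most once in $\nu$ and at most once in $\{e\}\cup\mu_{-k}$. By Lemma~\ref{lem:split}, these trades split into two matchings. The buyer in $P_k$, if there is one, is absent from $\mu_{-k}$ and so occurs at most once in all. One of the two matchings is therefore an $(N\setminus P_k)$-matching, and
\begin{equation}\label{eq:key}
v(N\setminus\{i\})+a_{ijk}+a(\mu_{-k})\ \le\ v(N)+v(N\setminus P_k).
\end{equation}
This says that $a_{ijk}\le x_i+z_k$. So $(x;0;z)\in\Core(v)$, proving (iii).

In particular, every market has a non-empty core. The restriction of $v$ to a coalition is the game of the market formed by its members, so (i) follows.

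For (ii), note that $v_\gamma(N)=v_{\gamma^*}(B\cup S)$, because the best $j$ can be chosen separately for each matched pair. Also, $x_i+z_k\ge a_{ijk}$ holds for all $j$ exactly when $x_i+z_k\ge a^*_{ik}$. Thus (\ref{eq:core}) is the same condition for $\gamma$ and $\gamma^*$.
\end{proof}

The following example shows the splitting at work.

\begin{example}
Let $B=\{b_1,b_2\}$, $M=\{m\}$ and $S=\{s_1,s_2\}$. Direct trades have surplus zero, and the mediated surpluses are
\[
\bordermatrix{~&s_1&s_2\cr b_1&5&1\cr b_2&6&4\cr}.
\]
The optimal matching $\mu$ is the diagonal, with surplus $9$. Formula (\ref{eq:payoffs}) gives $x=(3,4)$ and $z=(2,0)$. For $e=(b_2,m,s_1)$ we have $\nu=\{(b_1,m,s_1)\}$, $\mu_{-s_1}=\{(b_2,m,s_2)\}$ and $P_{s_1}=\{b_1\}$. The three trades form the path $b_1,s_1,b_2,s_2$. It splits into its two outer edges and its middle edge, and the latter avoids $b_1$. Inequality (\ref{eq:key}) reads $5+6+4\le9+6$.
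\end{example}

\section{Core and competitive equilibria}
\label{sec:ce}

We now describe the market by valuations and costs, as ABS do. Buyer $i$ has value $h_{ik}$ for the good of seller $k$, whose cost is $c_k\ge0$. In a trade $e=(i,j,k)$ the buyer bears a transaction cost $t_e$ and the middleman a cost $c_e\ge0$, with $c_e=0$ if $e$ is direct. The surplus is
\[
a_e=h_{ik}-t_e-c_e-c_k .
\]
ABS replace negative surpluses by zero. This gives the same game, since trades with negative surplus can be dropped from any matching.

A \emph{price vector} $p$ lists a price $p_k$ for each good and a fee $p_e$ for each trade, with $p_e=0$ if $e$ is direct. Write $z_k=p_k-c_k$ and $q_e=p_e-c_e$ for the margins. The buyer's utility from $e=(i,j,k)$ is then
\[
h_{ik}-t_e-p_e-p_k=a_e-q_e-z_k,
\]
and her utility from not trading is zero. For a matching $\nu$, let $\nu^j$ be the set of its trades through middleman $j$. In this notation, Definition~3 of ABS reads as follows.

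\begin{definition}\label{def:ce}
A price vector $p$ and a matching $\mu$ form a \emph{competitive equilibrium} if
\begin{enumerate}[(i)]
\item $q\ge0$ and $z\ge0$;
\item $\mu$ gives each buyer a best option among her trades and not trading;
\item $q_e=0$ for every trade $e$ through an unmatched middleman;
\item $z_k=0$ for every unmatched seller $k$.
\end{enumerate}
Its \emph{payoff vector} is $(x;y;z)$, where $x_i$ is the utility of buyer $i$ under $\mu$ and $y_j=q(\mu^j)$.
\end{definition}

Lemma~1 and Theorem~4 of ABS assert that equilibrium matchings are optimal and that equilibrium payoff vectors make up the core. However, the definition lets an active middleman charge prohibitive fees for the trades that she does not carry out.

\begin{example}\label{ex:counter}
Let $B=\{b\}$, $M=\{m\}$ and $S=\{s_1,s_2\}$. For $r=1,2$, the buyer values the good of $s_r$ at $r$ and bears transaction cost $r$ if she buys it directly. All other costs are zero. Direct trades then have surplus $0$ and $e_r=(b,m,s_r)$ has surplus $r$, so the assumptions of ABS hold.

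Take $\mu=\{e_1\}$, $p_{e_2}=2$, and all other prices and fees zero. The buyer gets $1$ from $e_1$ and $0$ from every other option, so this is a competitive equilibrium. Its payoffs sum to $1$, whereas $v(N)=2$.

Requiring $\mu$ to be optimal does not help. Take $\mu=\{e_2\}$, $p_{s_2}=2$, $p_{e_1}=1$, and all other prices and fees zero. This is also a competitive equilibrium. It pays nothing to the coalition $\{b,m,s_1\}$, whose worth is $1$.
\end{example}

In both equilibria the middleman would prefer the other trade at the posted fees. We therefore ask her to optimize too, as all agents do in the trading networks of \citet{hknow13}.

\begin{definition}
A competitive equilibrium $(p,\mu)$ is \emph{profit-maximizing} if
\begin{equation}\label{eq:profit}
q(\nu^j)\le q(\mu^j)\qquad\text{for every $j\in M$ and every matching $\nu$.}
\end{equation}
\end{definition}

Given $q\ge0$, condition (\ref{eq:profit}) implies (iii) of Definition~\ref{def:ce}: take $\nu=\{e\}$.

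\begin{theorem}\label{thm:ce}
The core equals the set of payoff vectors of profit-maximizing competitive equilibria. In particular, every core allocation is the payoff vector of a competitive equilibrium in the sense of Definition~\ref{def:ce}.
\end{theorem}

\begin{proof}
Both directions use one observation. Suppose that $u=(x;y;z)\ge0$, that $q$ vanishes on direct trades, and that
\begin{equation}\label{eq:two}
a_e\le x_i+q_e+z_k\qquad\text{and}\qquad q(\nu^j)\le y_j,
\end{equation}
the first for all trades $e=(i,j,k)$ and the second for all middlemen $j$ and matchings $\nu$. Then every $T$-matching $\nu$ satisfies
\begin{equation}\label{eq:chain}
a(\nu)\ \le\sum_{(i,j,k)\in\nu}(x_i+z_k)+\sum_{j\in M\cap T}q(\nu^j)\ \le\ u(T).
\end{equation}

Let $u$ be the payoff vector of a profit-maximizing equilibrium $(p,\mu)$. Conditions (i), (ii) and (\ref{eq:profit}) give $u\ge0$ and (\ref{eq:two}), so $u(T)\ge v(T)$ for all $T$. By (iv) and the definition of the payoffs, $u(N)=a(\mu)\le v(N)$. Hence $u\in\Core(v)$.

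Conversely, let $u=(x;y;z)\in\Core(v)$, so that $u\ge0$, and let $\mu$ be optimal. Set $p_k=c_k+z_k$ and $p_e=c_e+q_e$, where
\[
q_e=\max\{0,\ a_e-x_i-z_k\}\qquad\text{for } e=(i,j,k).
\]
The core constraint for $\{i,k\}$ gives $q_e=0$ if $e$ is direct. Condition (i) and the first inequality of (\ref{eq:two}) hold by construction. For the second, let $\sigma=\{e\in\nu^j:q_e>0\}$, and let $T$ consist of $j$ and the buyers and sellers of $\sigma$. Since $a(\sigma)\le v(T)\le u(T)$,
\[
q(\nu^j)=a(\sigma)-u(T\setminus\{j\})\le y_j .
\]
Now apply (\ref{eq:chain}) with $\nu=\mu$ and $T=N$. Both ends equal $v(N)$, so every inequality used is tight. That is, $a_e=x_i+q_e+z_k$ on $\mu$, $q(\mu^j)=y_j$ for all $j\in M$, and unmatched buyers and sellers receive zero. Together with (\ref{eq:two}) and $x\ge0$, this gives (ii), (iv) and (\ref{eq:profit}), hence also (iii), and shows that the payoff vector of $(p,\mu)$ is $u$.
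\end{proof}

\section{Concluding remarks}
\label{sec:conc}

The proof of Theorem~\ref{thm:main} relies on two features of the market. Every trade joins a buyer to a seller, so the graph behind (\ref{eq:key}) has no odd cycle. Middlemen have no capacity limits, so both halves of that graph are feasible, whichever middlemen they use. With capacity limits the second point fails, and the argument does not apply.

Taking $M=\emptyset$ recovers the existence theorem of Shapley and Shubik and the marginal contribution theorem of Demange and Leonard. Theorems~\ref{thm:main} and~\ref{thm:ce} together show that every market of Section~\ref{sec:ce} has a profit-maximizing competitive equilibrium. For the allocation (\ref{eq:payoffs}), the prices constructed above are $p_k=c_k+z_k$, with every mediation service offered at cost.

\end{document}
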